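# Online Portfolio Selection with Cardinality Constraint and Transaction Costs: A Counterexample and a Short Regret Proof for a Replacement Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Online portfolio selection (OLPS) becomes harder when only a few assets may be held and trades are charged. For this setting, Zhu et al. [2020] state without proof that their algorithm LExp4.TCGP has regret $O(\sqrt T)$. Their theorem cannot be proved as stated, because it is false: on two assets with constant price relatives, the expected regret is linear in $T$. We prove the claimed rate, in expectation, for a different algorithm with the same regret definition and the same access to all price relatives. With at most $k$ of $n$ assets held and price relatives in $[C_1,C_2]$, $0<C_1<C_2$, its expected regret is at most $(C_2/C_1-1)\sqrt{kT\log n/2}$ for every nonnegative cost weight. The proof is one telescoping sum. If $1\le C_2\le C_1+3/2$, the new algorithm also satisfies both inequalities of the original theorem in expectation, with their printed constants.

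## 1 Introduction

In OLPS, an investor repeatedly divides wealth among assets and competes with the best fixed portfolio in hindsight. Zhu et al. [2020] study this problem under two restrictions.

The first is a *cardinality constraint*, which makes the feasible set a union of simplices, in general nonconvex. The second is *transaction costs*, which make each reward depend on the previous portfolio.

Their method, LExp4.TCGP, selects a combination of assets with a contextual bandit algorithm, keeps it for a fixed number of periods, and allocates wealth within it by a proximal step. Their Theorem 1 bounds the regret by a sum of selection, allocation and trading-volume terms. Its proof is deferred to a longer version, which we have not found.

We set out to give a simple proof of that theorem. **No proof exists for LExp4.TCGP, and our positive result changes the algorithm.** The obstacle is that its selection rule gives every combination, however poor, a probability bounded away from zero forever.

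Our replacement, PairEG, keeps one distribution on pairs consisting of a combination and an asset in it. In these coordinates the feasible set is a single simplex, and the expected trading cost is a convex function known before trading. Selection, allocation and cost then need no separate analyses.

The contributions are the following. (1) We give a short, self-contained bound on the expected regret of PairEG, with no transaction cost term (Theorem 1). (2) We recover the two claimed inequalities for PairEG in expectation, with the printed constants when $1\le C_2\le C_1+3/2$ and with corrected constants in general (Corollary 2). (3) We refute the original theorem (Theorem 3). (4) We show that, for any algorithm, the printed constants need some restriction on $C_1,C_2$, and the bound cannot hold with probability one (Section 5.2).

## 2 Related Work

Three lines of work bear on our argument.

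The first concerns portfolios. Helmbold et al. [1998] applied exponentiated gradient (EG) updates to OLPS. Das et al. [2013] added an $\ell_1$ trading penalty, without a cardinality constraint. The closest work with that constraint is by Ito et al. [2018], who have no transaction costs. Their full-feedback method has two levels: one learner for each combination, and multiplicative weights over these learners.

The second concerns penalties known in advance. Leaving a convex penalty unlinearized is the idea of composite mirror descent [Duchi et al., 2010]. Taking an extra step with advance information is the idea of optimistic mirror descent [Chiang et al., 2012; Rakhlin and Sridharan, 2013]. Kamalaruban [2016] and Joulani et al. [2017] analyze combinations of the two. Our update is an entropic instance of this scheme, and its telescoping analysis is standard.

The third concerns convex reformulation. Multiplying each local decision by the probability of using it is the perspective construction of disjunctive programming [Ceria and Soares, 1999]. It also underlies first-order methods for sequential games [Hoda et al., 2010].

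None of these techniques is ours. We contribute the counterexample and the one-level treatment of this problem. No regret theorem from the literature is used in the proofs.

## 3 Problem Settings

There are $n\ge2$ assets and $T$ periods. In period $t$ the investor chooses a portfolio $\mathbf w_t$ and then sees all price relatives $\mathbf r_t\in[C_1,C_2]^n$, where $0<C_1\le C_2$. Algorithm 3 of Zhu et al. also observes $\mathbf r_t$, and uses it to fit its experts. The market may react to earlier portfolios, but not to the current random draw. Logarithms are natural.

**Cardinality Constraint.** Let $\mathcal S$ be a family of $N\ge1$ nonempty subsets of $[n]$, called combinations. The main example is $\mathcal S_k$, the nonempty subsets of size at most $k$. Let $\Delta^S\subset\mathbb R^n$ be the set of probability vectors supported in $S$. Each $\mathbf w_t$ must lie in $\Delta^{S_t}$ for some $S_t\in\mathcal S$.

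**Transaction Costs.** After period $t$, the investor's weights have drifted to $\hat{\mathbf w}_t=(\mathbf w_t\circ\mathbf r_t)/(\mathbf w_t^\top\mathbf r_t)$, where $\circ$ is the entrywise product. The initial vector $\hat{\mathbf w}_0$ is arbitrary and known. The reward function is

$$f_t(\mathbf w)=\log(\mathbf w^\top\mathbf r_t)-\lambda\|\hat{\mathbf w}_{t-1}-\mathbf w\|_1. \tag{1}$$

We take $\lambda\ge0$, as in the experiments of Zhu et al. Their text prints $\lambda\le0$, and our counterexample covers both signs.

**Definition of Regret.** Following their Eqs. (3) and (4),

$$R_T=\max_{S\in\mathcal S,\ \mathbf u\in\Delta^S}\sum_{t=1}^T f_t(\mathbf u)-\sum_{t=1}^T f_t(\mathbf w_t). \tag{2}$$

The same $f_t$ appears in both sums, so $\mathbf u$ is charged for its distance from the investor's drifted portfolio. A bound on (2) is therefore not by itself a bound on turnover or on net wealth.

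**The Claimed Bounds.** Put $C_3=1/C_1$ and $C_4=\log C_2$. For $\mathcal S=\mathcal S_k$, Theorem 1 of Zhu et al. asserts that LExp4.TCGP satisfies

$$R_T\le\frac1{2\eta}+\frac{\eta C_3^2nT}{2}+\frac{N\log m}{\beta}+(e-1)\beta C_4T+\lambda\frac T\kappa(1+Q_\kappa)L. \tag{A}$$

Here $\eta>0$ is a step size, $\beta\in(0,1]$ an exploration rate, $m$ the number of experts and $\kappa$ the segment length. The constant $L$ bounds the $\ell_1$ distance between portfolios, so $L=2$ is always valid. For positive $q,\epsilon$, they set $Q_\kappa=\sum_{j=1}^\kappa(q+\epsilon)^j$ and $Q=1/(1-q-\epsilon)$. Their inequality $Q_\kappa\le Q$ requires $q+\epsilon<1$, which we assume.

With the choices

$$\eta=\frac1{C_3\sqrt{nT}},\qquad \beta=\min\left\{1,\sqrt{\frac{N\log m}{(e-1)C_4T}}\right\},\qquad \kappa=\sqrt T,$$

they further assert

$$R_T\le C_3\sqrt{nT}+\sqrt{(e-1)C_4NT\log m}+\lambda(1+Q)L\sqrt T. \tag{B}$$

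## 4 Methodology

We describe selection and allocation, assemble them into PairEG, and then bound its regret.

### 4.1 Assets Combination Selection: One Distribution on Pairs

Consider the pairs $(S,i)$ with $i\in S\in\mathcal S$. Their number is $K=\sum_{S\in\mathcal S}|S|$. For a distribution $\mathbf x$ on these pairs, let $\mathbf x^S\in\mathbb R^n$ have entries $x_{S,i}$ on $S$ and zeros elsewhere, and put $p^S=\mathbf 1^\top\mathbf x^S$.

To *play* $\mathbf x$ is to draw $S$ with probability $p^S$ and hold $\mathbf w^S=\mathbf x^S/p^S\in\Delta^S$. The expected trading cost of doing so in period $t$ is

$$c_t(\mathbf x)=\lambda\sum_{S\in\mathcal S}\|p^S\hat{\mathbf w}_{t-1}-\mathbf x^S\|_1. \tag{3}$$

This is a nonnegative multiple of a sum of norms of linear functions of $\mathbf x$, so it is convex and Lipschitz. It is known before period $t$.

### 4.2 Wealth Allocation: Tangent Scores

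Suppose a strictly positive $\mathbf x_t$ is played, with probabilities $p_t^S$ and portfolios $\mathbf w_t^S$. After seeing $\mathbf r_t$, put $a_t^S=\mathbf r_t^\top\mathbf w_t^S$. Score each pair by the tangent to the logarithm at $a_t^S$:

$$g_t(S,i)=\log a_t^S+\frac{r_{t,i}}{a_t^S}-1. \tag{4}$$

The logarithm lies below its tangents, so

$$\log(\mathbf u^\top\mathbf r_t)\le\sum_{i\in S}u_i\,g_t(S,i)\quad\text{for all }\mathbf u\in\Delta^S,\qquad\text{with equality at }\mathbf u=\mathbf w_t^S. \tag{5}$$

In particular, $g_t(S,i)\ge\log r_{t,i}\ge\log C_1$. Since $\log a+C_2/a$ decreases on $(0,C_2]$, we also have $g_t(S,i)\le\log C_1+C_2/C_1-1$. Thus all scores lie in an interval of length

$$G=C_2/C_1-1.$$

### 4.3 PairEG Algorithm

Write $D(\mathbf x\|\mathbf y)=\mathbf x^\top\log(\mathbf x/\mathbf y)\ge0$ for relative entropy. Quotients, logarithms and exponentials of vectors are entrywise.

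**Algorithm 1: PairEG**

> **Input:** step size $\alpha>0$. Let $\mathbf y_1$ be uniform on the $K$ pairs.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\mathbf x_t$ minimize $\alpha c_t(\mathbf x)+D(\mathbf x\|\mathbf y_t)$ over all distributions on pairs.
> 2. Play $\mathbf x_t$, observe $\mathbf r_t$, and compute the scores $\mathbf g_t$ by (4).
> 3. Set $\mathbf y_{t+1}=(\mathbf x_t\circ e^{\alpha\mathbf g_t})/Z_t$, where $Z_t=\mathbf x_t^\top e^{\alpha\mathbf g_t}$.

If $\mathbf y_t>0$, the objective in Step 1 is continuous and strictly convex, so it has a unique minimizer. That minimizer is strictly positive. Indeed, move a fraction $s$ of the way from a boundary point toward $\mathbf y_t$. Each zero coordinate $j$ changes the objective by $y_{t,j}\,s\log s$, and all other changes are $O(s)$, so the objective decreases for small $s$. Hence $\mathbf x_t>0$ and $\mathbf y_{t+1}>0$, and every step is defined.

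### 4.4 Analysis of Regret

We use Hoeffding's lemma [Hoeffding, 1963]: if a random variable $X$ lies in an interval of length $G$, then

$$\log\mathbb E e^{\alpha X}\le\alpha\,\mathbb EX+\alpha^2G^2/8.$$

It follows from Taylor's theorem, because the second derivative of the left side in $\alpha$ is the variance of a distribution on that interval, and so is at most $G^2/4$.

**Theorem 1.** *In the setting of Section 3, for every $\lambda\ge0$, $\alpha>0$ and $T\ge1$, PairEG satisfies*

$$\mathbb E R_T\le\frac{\log K}{\alpha}+\frac{\alpha G^2T}{8}. \tag{6}$$

*If $G>0$ and $K\ge2$, the choice $\alpha=G^{-1}\sqrt{8\log K/T}$ gives $\mathbb ER_T\le G\sqrt{T\log K/2}$.*

**Proof.** Fix a run of the algorithm, a combination $S^*$ and a portfolio $\mathbf u\in\Delta^{S^*}$. Let $\mathbf v$ put mass $u_i$ on $(S^*,i)$ and no mass elsewhere. Write $\bar f_t=\sum_Sp_t^Sf_t(\mathbf w_t^S)$. By (3) and (5),

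$$f_t(\mathbf u)\le\mathbf v^\top\mathbf g_t-c_t(\mathbf v),\qquad \bar f_t=\mathbf x_t^\top\mathbf g_t-c_t(\mathbf x_t). \tag{7}$$

The objective in Step 1 has a nonnegative one-sided derivative at $\mathbf x_t$ in the direction $\mathbf v-\mathbf x_t$. In that direction, the derivative of $c_t$ is at most $c_t(\mathbf v)-c_t(\mathbf x_t)$ by convexity. The derivative of $D(\cdot\|\mathbf y_t)$ is $\mathbf v^\top\log(\mathbf x_t/\mathbf y_t)-D(\mathbf x_t\|\mathbf y_t)$. Since $D\ge0$,

$$\alpha\big(c_t(\mathbf x_t)-c_t(\mathbf v)\big)\le\mathbf v^\top\log\frac{\mathbf x_t}{\mathbf y_t}. \tag{8}$$

Step 3 gives $\alpha\mathbf v^\top\mathbf g_t=\mathbf v^\top\log(\mathbf y_{t+1}/\mathbf x_t)+\log Z_t$. Applying Hoeffding's lemma to $\log Z_t$,

$$\alpha(\mathbf v-\mathbf x_t)^\top\mathbf g_t\le\mathbf v^\top\log\frac{\mathbf y_{t+1}}{\mathbf x_t}+\frac{\alpha^2G^2}{8}. \tag{9}$$

Add (8) and (9), use (7), and sum over $t$. The logarithms telescope:

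$$\alpha\sum_{t=1}^T\big(f_t(\mathbf u)-\bar f_t\big)\le\mathbf v^\top\log\frac{\mathbf y_{T+1}}{\mathbf y_1}+\frac{\alpha^2G^2T}{8}\le\log K+\frac{\alpha^2G^2T}{8}.$$

This holds on every run and for every $\mathbf u$, including that run's maximizer in (2). Finally, $\bar f_t$ is the conditional expectation of $f_t(\mathbf w_t)$ given the past and $\mathbf r_t$. Taking expectations gives (6). ∎

**Corollary 2.** *Let $\mathcal S=\mathcal S_k$, $\lambda\ge0$ and $\eta>0$, and run PairEG with $\alpha=2\eta\log K$.*

1. *If $1\le C_2\le C_1+3/2$, then $\mathbb ER_T$ satisfies (A) for all admissible values of the other parameters. For $\eta=1/(C_3\sqrt{nT})$ it satisfies (B).*
2. *For arbitrary $0<C_1\le C_2$, the same conclusions hold after redefining $C_3=C_2/C_1$ and $C_4=\log(C_2/C_1)$.*

**Proof.** From $K\le n2^{n-1}$ and $\log(n/2)\le n/(2e)$ we get $\log K\le n(\log2+\frac1{2e})<8n/9$. In both cases $G\le\frac32C_3$. Hence (6) gives

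$$\mathbb ER_T\le\frac1{2\eta}+\frac{\eta G^2T\log K}{4}\le\frac1{2\eta}+\frac{\eta C_3^2nT}{2}.$$

For $\eta=1/(C_3\sqrt{nT})$ the right side equals $C_3\sqrt{nT}$. In both cases $C_4\ge0$, so the remaining terms of (A) and (B) are nonnegative. ∎

For $C_1<C_2$, Theorem 1 specializes to the three cases considered by Zhu et al.

(1) *Single asset selection.* Here $K=n$, so $\mathbb ER_T\le G\sqrt{T\log n/2}$.

(2) *Standard portfolio selection.* The family $\mathcal S=\{[n]\}$ already allows every portfolio. Again $K=n$. PairEG is then deterministic, and the same bound holds without expectation.

(3) *Cardinality constrained portfolio selection.* A pair $(S,i)$ can be encoded by a $k$-tuple that starts with $i$ and lists $S$, with repetitions if necessary. Thus $K\le n^k$ and $\mathbb ER_T\le G\sqrt{kT\log n/2}$.

These bounds need no side information. They are not efficiency claims: Step 1 is a convex program in $K$ variables. LExp4.TCGP also enumerates $\mathcal S_k$ in every period, but it solves an allocation problem for only one combination.

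## 5 Counterexamples

Corollary 2 departs from the original theorem by changing the algorithm, restricting or correcting the constants, and taking expectations. We show that a change of each kind is needed.

### 5.1 Linear Regret of LExp4.TCGP

We use only three properties of LExp4.TCGP, taken from Algorithms 1 and 3 and Eq. (5) of Zhu et al.

- **(P1)** Each expert's advice is a distribution on the $N$ combinations. It is either uniform or proportional to the reciprocals of ranks in $\{1,\dots,N\}$.
- **(P2)** When $\kappa$ divides $t$, the combination $S_t$ is drawn from a convex combination of the advice distributions and the uniform distribution. Otherwise $S_t=S_{t-1}$.
- **(P3)** The portfolio $\mathbf w_t$ lies in $\Delta^{S_t}$.

The result is therefore independent of the side information, the trust weights, the initial combination and the allocation rule.

**Theorem 3.** *Suppose one member of $\mathcal S$ contains asset 1 and another does not, as is true of $\mathcal S_k$. Put $\delta=1-C_1/C_2$ and suppose $2|\lambda|<\delta$. On the constant market $\mathbf r_t=(C_2,C_1,\dots,C_1)$, every algorithm satisfying (P1)–(P3) has, for $T\ge\kappa$,*

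$$\mathbb ER_T\ge\frac{(\delta-2|\lambda|)(T-\kappa)}{N^2}. \tag{10}$$

**Proof.** Each reciprocal rank is at least $1/N$, and their sum is at most $N$. So every expert gives every combination probability at least $1/N^2$. By (P2), for each $t\ge\kappa$, the combination $S_t$ omits asset 1 with probability at least $1/N^2$.

Let $\mathbf e_1$ be the portfolio holding only asset 1, and put $z_t=1-w_{t,1}\ge0$. By (P3), $\mathbb Ez_t\ge1/N^2$ for $t\ge\kappa$. We have $\mathbf w_t^\top\mathbf r_t=C_2(1-\delta z_t)$ and $\|\mathbf e_1-\mathbf w_t\|_1=2z_t$. The triangle inequality gives

$$f_t(\mathbf e_1)-f_t(\mathbf w_t)\ge-\log(1-\delta z_t)-2|\lambda|z_t\ge(\delta-2|\lambda|)z_t.$$

Sum over $t$ and take expectations. ∎

For square $T$ and the prescribed $\kappa=\sqrt T$, the lower bound (10) grows linearly. With the prescribed parameters and $C_2>1$, the right sides of (A) and (B) are $O(\sqrt T)$. **Both claims are therefore false, even in expectation.**

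For an explicit instance, take

$$n=m=2,\quad k=1,\quad C_1=1,\quad C_2=2,\quad \lambda=0.05,\quad L=2,\quad q=\epsilon=\tfrac14,\quad T=10^4,$$

with the prescribed $\eta,\beta,\kappa$. Table 1 evaluates the formulas. This instance lies in the range of Corollary 2(1), so restricting the constants does not rescue the original algorithm.

| Quantity | Value |
|---|---|
| Right side of (A) | less than 419 |
| Right side of (B) | less than 300 |
| Expected regret of LExp4.TCGP (Theorem 3) | at least 990 |
| Expected regret of tuned PairEG (Theorem 1) | less than 59 |

Table 1: Claimed and proved bounds on a two-asset market.

### 5.2 Limits on Any Repair

The next bound is the standard coin-tossing argument for prediction with experts [Cesa-Bianchi and Lugosi, 2006], applied to blocks of periods.

**Proposition 4.** *Let $n=2$, $k=1$, $\lambda=0$ and $B=\log(C_2/C_1)>0$, with constant side information. Fix $M\ge1$ disjoint intervals of $\kappa$ periods in $[T]$. If an algorithm holds a single asset throughout each interval, then on some fixed price sequence*

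$$\mathbb ER_T\ge B\kappa\sqrt{M/12}.$$

**Proof.** On interval $j$, let an independent fair sign $\sigma_j$ decide whether the price relatives are $(C_2,C_1)$ throughout or $(C_1,C_2)$ throughout. Outside the intervals use $(C_1,C_1)$. Subtract $\log C_1$ from every reward, which leaves the regret unchanged.

The algorithm chooses before seeing $\sigma_j$, so it earns $B\kappa M/2$ in expectation. The better asset earns $B\kappa(M+|X|)/2$, where $X=\sum_j\sigma_j$. We have $\mathbb EX^2=M$ and $\mathbb EX^4\le3M^2$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then gives $\mathbb E|X|\ge\sqrt{M/3}$. The bound holds on average over the signs, and hence for some fixed choice of them. ∎

**Fixed segments.** With $\kappa=\sqrt T$, the schedule in (P2) has at least $\sqrt T-1$ complete segments. It therefore forces expected regret $\Omega(T^{3/4})$, however the experts are redesigned.

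**The constants.** With $\kappa=1$ and $M=T$, the proposition applies to every algorithm. For $C_1=1$ it gives $\mathbb ER_T\ge(\log C_2)\sqrt{T/12}$. For fixed $m$, the right side of (B) grows with $C_2$ only as $\sqrt{T\log C_2}$. So no algorithm satisfies (B) as printed once $C_2$ is large.

If instead $C_2<1$, take $\lambda=0$, fix $\beta$, and let $\eta=T^{-1/2}$. The right side of (A) is then negative for large $T$, whereas $R_T=0$ when all assets have equal price relatives. Thus the printed constants need restrictions on both sides. We do not claim that the value $3/2$ in Corollary 2 is the best possible.

**The expectation.** In the random market above with $\kappa=1$ and $M=T$, any algorithm picks the worse asset in every period with probability $2^{-T}$. In that event $R_T\ge BT/2$. Some fixed price sequence therefore gives linear regret with positive probability, so no algorithm has an $O(\sqrt T)$ guarantee that holds with probability one.

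## 6 Conclusions

The regret theorem stated for LExp4.TCGP is false. Its $O(\sqrt T)$ rate is attained in expectation by PairEG, under the same regret definition and with all price relatives observed. The proof needs only a tangent inequality, a first-order optimality condition and Hoeffding's lemma. We have not treated feedback limited to the assets held, or a benchmark that pays only for its own rebalancing.
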